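# Parsimonious similarity classifiers without a margin: learning and adaptation from few labels at every fixed sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies classifiers that threshold a linear combination of the similarities to $k$ landmarks chosen among $n$ candidates. They arise in domain adaptation when a source model must be corrected with a few new landmarks. Exhaustive search learns them from very few labels, but takes time about $n^k$. The usual fast methods need a large margin, a well-behaved distribution, or about $n$ labels. We show that none of these is necessary when $k$ is fixed. Suppose that similarities are stored with $B$ bits, and that the labels follow such a classifier up to Massart noise of rate $\eta<1/2$. For every fixed $k$ and $\xi>0$, and every input distribution, we reach error $\eta+\epsilon$ from $O(n^\xi)+\mathrm{poly}(B/\epsilon)$ labels. The cost is $O(n^{c_0})+\mathrm{poly}(B/\epsilon)$ operations on real numbers, where $c_0$ is an absolute constant. The hidden constants and the polynomials in $B/\epsilon$ depend on $k$ and $\xi$, and the classifier returned is not itself sparse. The proof builds, without labels, a dictionary that correlates with the sign pattern of any given parsimonious classifier.

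**Keywords** Machine learning · Domain adaptation · Similarity functions · Sparse halfspaces

## 1 Introduction

When a classifier is moved to a new domain, labeled examples from that domain are usually scarce. If the two domains are close, the theory of Ben-David et al. [4] shows that source labels can replace them. Otherwise one hopes that the required correction is simple, so that a few target labels suffice to learn it.

Similarity functions give a natural notion of simplicity. In the framework of Balcan et al. [2], an example is described by its similarities to $n$ landmarks, and the similarity need not be symmetric or positive semi-definite. Morvant et al. [14] build sparse adaptation models in this space. They observe that renormalizing the similarity on unlabeled data helps on difficult tasks, and they ask how to design such transformations automatically. They also suggest adapting a source model by searching for a few new landmarks. This raises the question studied here: is parsimony alone enough to learn quickly from few labels, whatever the similarity?

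Consider a noise-free rule that uses $k$ landmarks, and a fixed accuracy. Trying every support requires $O(k\log n)$ labels [6] and time about $n^k$. Linear programming is fast, but its guarantee requires about $n$ labels. Splitting the landmarks into $n^{a/k}$ groups and guessing $k$ groups gives time $n^{a+O(1)}$ with about $kn^{1-a/k}$ labels. This saving fades as $k$ grows.

Winnow [12] and $L_1$-constrained learning [2] need about $\gamma^{-2}\log n$ labels, where $\gamma$ is the $L_1$-margin. This settles the case of Boolean features and fixed $k$. Similarities, however, are numerical. With $B$ bits, two examples of opposite classes may differ only in their last bits, and then $\gamma\le 2^{-B}$. The bound is already useless for $B=\log_2 n$.

Other attribute-efficient methods treat decision lists [11] or restrict the input distribution [13,16]. Distribution-free algorithms for noisy halfspaces [5,8] need no margin, but their sample size is polynomial in $n$. The closest work concerns regression. Kelner et al. [10] introduce dictionaries adapted to a covariance matrix, and obtain size $O(n^{k-1/2})$ for an arbitrary covariance. Chandrasekaran et al. [7] handle arbitrary designs when the support is random. Both control a score in mean square. This does not control its sign, since a tiny fraction of the examples may carry almost all of its energy.

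We make two contributions. First, for every fixed $k$ and $\xi>0$, we learn such rules from $O(n^\xi)$ labels, in a time whose exponent in $n$ does not depend on $k$. Both costs have an additive term, polynomial in $B/\epsilon$. The learner is improper, needs no margin, works for every input distribution, and tolerates Massart noise. We know of no published algorithm that does this for every fixed $k$, even with $\xi=0.99$ and no noise. Second, we deduce the same bound on the number of target labels needed when a source model is correct up to $k$ new landmarks.

Section 2 states the main theorem. Section 3 introduces the dictionary, and Sect. 4 constructs it. Section 5 turns it into a classifier, and Sect. 6 treats domain adaptation. Section 7 discusses limitations and perspectives.

## 2 Learning with few landmarks

Let $X$ be an input space with landmarks $\mathbf x'_1,\dots,\mathbf x'_n$. The similarity $K$ takes values in $[-1,1]\cap2^{-B}\mathbb Z$, where $B\ge1$. We denote by $\mathcal H_k$ the class of classifiers
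$$h(\mathbf x)=\operatorname{sign}\Big(\alpha_0+\sum_{i=1}^n\alpha_iK(\mathbf x,\mathbf x'_i)\Big)$$
in which at most $k$ of the real numbers $\alpha_1,\dots,\alpha_n$ are nonzero. We set $\operatorname{sign}(0)=1$ and $\mathrm{err}_P(h)=\Pr_{(\mathbf x,y)\sim P}[h(\mathbf x)\ne y]$.

**Definition 1** Let $0\le\eta<1/2$. A distribution $P$ on $X\times\{-1,1\}$ is **$(k,\eta)$-parsimonious** if some $h^*\in\mathcal H_k$ satisfies $\Pr[y\ne h^*(\mathbf x)\mid\mathbf x]\le\eta$ for every $\mathbf x$.

This is the Massart noise model. Nothing is assumed about the marginal on $X$ or the margin of $h^*$.

Running times count operations on real numbers. A similarity evaluation or a random draw costs one operation. An exact singular value decomposition costs a fixed polynomial in the size of the matrix.

**Theorem 1** *There is an absolute constant $c_0$ with the following property. For all $k\ge1$ and $\xi\in(0,1]$, there are a constant $C$ and a randomized algorithm that, given $B$, $\eta$ and $\epsilon,\delta\in(0,1)$, draws at most*
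$$C\big(n^\xi+(B/\epsilon)^C\big)\ln(2/\delta)$$
*examples from any $(k,\eta)$-parsimonious distribution $P$. With probability at least $1-\delta$, it returns a classifier $h$ with $\mathrm{err}_P(h)\le\eta+\epsilon$. Training, and evaluating $h$ at a point, each take at most $C\big(n^{c_0}+(B/\epsilon)^C\big)\ln^2(2/\delta)$ operations.*

In particular, the terms in $B/\epsilon$ are negligible when $B/\epsilon=n^{o(1)}$. The error level $\eta+\epsilon$ is the one obtained for general halfspaces in [8].

## 3 A label-free dictionary

A sample of size $m$ gives one column $\mathbf z_i\in\mathbb R^m$ per landmark and one row per example. We write $\|\cdot\|$ for the Euclidean and operator norms, $\mathbf e_j$ for the standard basis, and $[t]=\{1,\dots,t\}$.

**Theorem 2** *For all $t\ge2$ and $\xi\in(0,1]$, there are $c\in(0,\xi]$, $n_0$ and a randomized algorithm with the following property. Let $n\ge n_0$ and $n^\xi\le m\le n$. Given $\mathbf z_1,\dots,\mathbf z_n\in\mathbb R^m$ of norm at most one, the algorithm outputs a set $\mathcal D$ of at most $n^3$ unit vectors. It uses $n^{O(1)}$ operations, with an absolute exponent. Suppose that*
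$$\mathbf g=\sum_{p=1}^ta_p\mathbf z_{i_p},\qquad |a_p|\le1,\qquad \min_j|g_j|\ge\exp(-n^c),$$
*and that $\boldsymbol\mu\in[-1,1]^m$ satisfies $\mu_j\operatorname{sign}(g_j)\ge n^{-c}$ for all $j$. Then, with probability at least $0.9$,*
$$\max_{\mathbf u\in\mathcal D}|\langle\mathbf u,\boldsymbol\mu\rangle|\ge2\ln n.\tag{1}$$

Random signs have correlation only $O(\sqrt{\ln n})$ with such a dictionary, so (1) distinguishes structured labels from random ones.

There are two obstacles. The $t$ columns may almost cancel, so that $\mathbf g$ resembles none of them. Moreover, $\mathbf g$ may be concentrated on a few rows, so that it says little about its other signs. We address both by organizing the columns into nested groups. A direction shared by much of a group is extracted once for the whole group. A row discarded by much of a group is discarded by all of it. If an interaction survives these two operations, we can pass to a much smaller group at a small cost in probability.

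Until the end of Sect. 4, we fix $\mathbf g$, $\boldsymbol\mu$ and the *tuple* $(i_1,\dots,i_t)$. They are used only in the analysis.

### 3.1 Cells

An *item* is a pair $(p,i)\in[t]\times[n]$, and $p$ is its *position*. The letters $I,I',U$ denote nonempty subsets of $[t]$.

**Definition 2** A **system** consists, for each $I$, of a partition of $I\times[n]$ into *$I$-cells*, such that:

(i) the $I$-cells are singletons when $|I|=1$;

(ii) when $I\subset U$, every $I$-cell is contained in a $U$-cell.

The *level* of an $I$-cell is $|I|$. Its *ancestors* are the $U$-cells that contain it, for $U\supsetneq I$. Cells with different index sets are always regarded as distinct. In the *initial system*, $I\times[n]$ is a single cell whenever $|I|\ge2$.

The tuple is *intact* if, for every $I$, the items $(p,i_p)$ with $p\in I$ lie in one $I$-cell, denoted $C_I$. It is intact in the initial system.

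Let $D$ be a $U$-cell, let $I\subsetneq U$, and suppose that $D$ contains an item of position $\min I$. For an $I$-cell $C\subset D$, let $w_{D,I}(C)$ be the fraction of these items that lie in $C$. This is a probability distribution on the $I$-cells of $D$. Any instruction involving an undefined $w_{D,I}$ is skipped.

Cells will be split with the next lemma. It is a weighted variant of the principle that many large eigenvalues force a small set with poor expansion [1,3].

**Lemma 1** *Let $1/\kappa\ge7$ be an integer, and let $n$ be large in terms of $t$ and $\kappa$. Consider $N\le2tn$ vectors $\phi_a$ of norm at most one, with nonnegative inner products. Let $w$ be a probability distribution on $[N]$ with $\|\sum_aw_a\phi_a\|^2\le n^{-4\kappa}$.*

*From $w$ and the inner products, one can compute in $n^{O(1)}$ operations a nonempty list of at most $n^{4\kappa^2}$ partitions of $[N]$ with the following property. Whenever $a\ne b$ and $\langle\phi_a,\phi_b\rangle\ge n^{-\kappa^4}$, some partition has a part of weight at most $n^{-\kappa}$ that contains both $a$ and $b$.*

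*Proof* See the Appendix. □

### 3.2 Parameters

Let $q$ be the reciprocal of an integer, small enough in terms of $t$ and $\xi$. Then let $n$ be large enough in terms of $t$ and $q$. Set $q_{2t}=q$, $q_{h-1}=q_h^5$ and $c=q_1$. Define
$$b=n^c,\qquad\vartheta=4^{-t-2},\qquad\omega=\frac{e^{-b}}{2^{t+4}nm},\qquad J=\lceil2b\rceil+t+1.$$
Starting from $r_1=1$, define for $h\le t$
$$\Phi_h=r_h\ln(1+\omega^{-2}),\qquad R_h=\Big\lceil\frac{2^{t+3}tJ\Phi_h}{\vartheta^2}\Big\rceil,$$
$$r_h=\Big\lceil2^{t+1}n^{4q_h}\sum_{l<h}R_1\cdots R_{l-1}\Phi_l\Big\rceil\quad(h\ge2).$$
Finally, set
$$\lambda=\frac{n^{-c}}{4^{t+4}\sqrt{r_t}\,\ln n},\qquad s_1=\frac{2^tJr_t}{\lambda^2},\qquad s_h=2^tn^{4q_{t+h}}s_{h-1}\quad(2\le h\le t).$$

The $r_h$ will bound dimensions and the $s_h$ will bound numbers of discarded rows. Both sequences increase. Since $J$ and $\ln(1+\omega^{-2})$ are $O(n^{q_1})$, induction on $h$ gives
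$$r_h\le n^{5q_h},\qquad\Phi_h,R_h\le n^{8q_h},\qquad s_h\le n^{5q_{t+h}},\qquad2^ts_t<m.\tag{2}$$
Note that the $r_h$ do not depend on the $s_h$. We may therefore discard far more rows than we keep dimensions, which is what yields a correlation above the noise level.

## 4 An iterative construction of the dictionary

### 4.1 Masking rows

Suppose that each item carries a set $F_{p,i}\subset[m]$ of at most $s_1$ *flagged* rows. We define sets $O_C\subset[m]$ by increasing level. At level one, $O_{\{(p,i)\}}=F_{p,i}$. For a $U$-cell $D$ of level $h\ge2$, a row $j$ belongs to $O_D$ if, for some $I\subsetneq U$,
$$\sum_Cw_{D,I}(C)\,\mathbb 1[j\in O_C]>n^{-4q_{t+h}}.\tag{3}$$
By counting, $|O_D|\le s_h$. For a fixed system, these sets can only grow when the flagged sets grow.

The *mask* of $C$ is the union of $O_C$ and the sets $O_D$ of its ancestors. Let $Z_C$ be the projection that sets the masked coordinates to zero.

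When the tuple is intact, put $O=\bigcup_IO_{C_I}$. This set contains the mask of every $C_I$. Let $\mathbf f$ be $\mathbf g$ with the coordinates in $O$ set to zero. By (2), $O\ne[m]$, so
$$e^{-b}\le\|\mathbf f\|\le t.\tag{4}$$

### 4.2 Extracting shared directions

Each cell holds a matrix $M_C$ with $m$ rows. Initially, the cell $C=\{(p,i)\}$ of level one holds the column $Z_C\mathbf z_i$, and cells of higher level hold no column.

Let $V_C$ be the span of the left singular vectors of $M_C$ with singular value at least $\omega$. Let $\Pi_C$ be the orthogonal projection onto $V_C$. To *deflate* $C$ by a unit vector $\mathbf u$ is to replace $M_C$ by $Z_C(\mathrm{Id}-\mathbf u\mathbf u^\top)M_C$.

**Algorithm 1** SEPARATE$(l)$

1. For each cell $C$ of level $l$, replace $M_C$ by an orthonormal basis of its column space. If $l=t$, return.
2. Draw $\rho$ uniformly from $[R_l]$, and perform $\rho$ *rounds* of the following steps.
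   - (a) While there are $I\subsetneq U$ with $|I|=l$ and a $U$-cell $D$ such that $\|\sum_Cw_{D,I}(C)\Pi_C\|>n^{-4q_{|U|}}$, take a top unit eigenvector $\mathbf u$ of this sum. Deflate all $I$-cells of $D$ by $\mathbf u$, and append $\mathbf u$ to $M_D$.
   - (b) Call SEPARATE$(l+1)$.
   - (c) Except in the last round, consider each cell $C$ of level $l$. If $\|\Pi_C\Pi_D\|>\vartheta$ for some ancestor $D$, deflate $C$ by one unit vector $\mathbf u\in V_D$ with $\|\Pi_C\mathbf u\|>\vartheta$.

Step (a) is related to the preconditioning of [7], which also removes directions that approximate many columns.

**Lemma 2** *After SEPARATE$(1)$, the following properties hold.*

*(i) For a cell $C$ of level $h$, $\dim V_C\le r_h$, and all vectors of $V_C$ vanish on the mask of $C$.*

*(ii) For $I\subsetneq U$ and each $U$-cell $D$ for which $w_{D,I}$ is defined, $\|\sum_Cw_{D,I}(C)\Pi_C\|\le n^{-4q_{|U|}}$.*

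*If the tuple is intact, we also have:*

*(iii) There are $\mathbf v_I\in V_{C_I}$ such that $\mathbf g-\sum_I\mathbf v_I$, restricted to the rows outside $O$, has norm at most $2^tn\omega$.*

*(iv) With probability at least $1-1/(4J)$, $\|\Pi_{C_I}\Pi_{C_U}\|\le\vartheta$ for all $I\subsetneq U$.*

*Proof* Define the potential $\Psi_C=\ln\det(\mathrm{Id}+\omega^{-2}M_C^\top M_C)\ge0$. Projecting out $\mathbf u$ multiplies the determinant by
$$1-\mathbf u^\top M_C(\omega^2\mathrm{Id}+M_C^\top M_C)^{-1}M_C^\top\mathbf u\ \le\ 1-\tfrac12\|\Pi_C\mathbf u\|^2,$$
and applying $Z_C$ cannot increase it. A deflation therefore lowers $\Psi_C$ by at least $\frac12\|\Pi_C\mathbf u\|^2$. During a call of level $l$, after step 1, the matrices of that level change only by deflation.

(i) Assume by induction that cells of each level $l<h$ never hold more than $r_l$ columns. Their potential after step 1 is then at most $\Phi_l$. Fix a cell $D$ of level $h$ and a set $I$ of size $l$. Each execution of (a) for this pair lowers $\sum_Cw_{D,I}(C)\Psi_C$ by at least $n^{-4q_h}/2$. There are thus at most $2n^{4q_h}\Phi_l$ such executions per call. There are at most $R_1\cdots R_{l-1}$ calls of level $l$, so $D$ receives at most $r_h$ columns in total.

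A column appended to $M_D$ lies in the sum of spaces $V_C$ whose masks contain the mask of $D$. Hence every matrix always vanishes on its own mask.

(ii) This is the exit condition of the last loop (a) of level $|I|$. The matrices of that level do not change afterwards.

(iii) We maintain vectors $\mathbf y_I$ in the column space of $M_{C_I}$ whose sum equals $\mathbf g$ outside $O$. Initially, $\mathbf y_{\{p\}}=a_pZ_{C_{\{p\}}}\mathbf z_{i_p}$ and the others are zero. When $C_I$ is deflated by $\mathbf u$, this vector is appended to, or already lies in, the column space of some ancestor $C_U$. We then update simultaneously
$$\mathbf y_U\leftarrow\mathbf y_U+\langle\mathbf u,\mathbf y_I\rangle\mathbf u,\qquad\mathbf y_I\leftarrow Z_{C_I}(\mathrm{Id}-\mathbf u\mathbf u^\top)\mathbf y_I.$$
This changes the sum only on $O$.

By (2) and the counts in (i), each cell is deflated at most $Q=n^{O(tq)}$ times. A vector can grow only through transfers from lower levels. By induction on the level, all the norms stay below $(2^tQ)^t\le n$.

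After step 1 of the last call of level $|I|$, write $\mathbf y_I=M_{C_I}\boldsymbol\beta$ with $\|\boldsymbol\beta\|\le n$. Deflations preserve this identity, and $\mathbf y_I$ receives no further transfer. At the end, $\mathbf v_I=\Pi_{C_I}\mathbf y_I$ is therefore within $n\omega$ of $\mathbf y_I$. Summing over $I$ gives (iii).

(iv) Fix $l<t$, and condition on the history before the last call of level $l$. Imagine that this call runs $R_l$ complete rounds. Its actual output is distributed as the state after step (b) of a uniformly chosen round.

Call a round bad if that state violates (iv) for some $I$ of size $l$. Step (c) of a bad round lowers $\sum_{|I|=l}\Psi_{C_I}$ by at least $\vartheta^2/2$. At most $2^{t+1}\Phi_l/\vartheta^2\le R_l/(4tJ)$ rounds are therefore bad. A union bound over $l$ concludes. □

### 4.3 Refining the cells

Two interactions between the cells of an intact tuple are not excluded by Lemma 2.

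**Definition 3** A pair $(I,I')$ is a **conflict of the first kind** if neither set contains the other and $\|\Pi_{C_I}\Pi_{C_{I'}}\|>\vartheta$. It is a **conflict of the second kind** if $I'\not\subset I$ and
$$\sum_{j\in O_{C_I}}\|\Pi_{C_{I'}}\mathbf e_j\|>\vartheta.$$

A pair is *admissible* for a kind if it satisfies the corresponding condition on the sets. Given a kind and an admissible pair, we now define a random *refinement* of the system. It does not depend on the tuple.

Let $U=I\cup I'$ and $h=|U|$, so that $I\subsetneq U$. In each $U$-cell $D$, we attach a vector to every $I$-cell $C$ and to every $I'$-cell $C'$ contained in $D$:

| Kind | $\kappa$ | $\phi_C$ | $\phi_{C'}$ |
|---|---|---|---|
| First | $q_h$ | $\Pi_C/\sqrt{r_{h-1}}$ | $\Pi_{C'}/\sqrt{r_{h-1}}$ |
| Second | $q_{t+h}$ | $\mathbb 1_{O_C\setminus O_D}/\sqrt{s_{h-1}}$ | $(\Vert\Pi_{C'}\mathbf e_j\Vert)_{j\le m}/\sqrt{r_t}$ |

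Matrices carry the Frobenius inner product. The $I$-cells have weights $w_{D,I}$ and the $I'$-cells have weight zero.

These vectors have norm at most one and nonnegative inner products. Their weighted mean has squared norm at most $n^{-4\kappa}$. For the first kind, this follows from Lemma 2(ii) and the inequality $\|A\|_F^2\le\|A\|\operatorname{tr}A$ for positive semi-definite $A$. For the second kind, the frequencies in (3) sum to at most $s_{h-1}$, and each is at most $n^{-4\kappa}$ outside $O_D$.

We apply Lemma 1 and choose a partition uniformly from its list. An item of $D$ whose position is in $I$ is colored by the part containing its $I$-cell. Any other item of $D$ is colored by the part containing its $I'$-cell. Finally, we split by color every cell whose index set is contained in $U$. The result is again a system.

For an intact tuple, let $W_U$ be the product, over $p\in U$, of the number of items of position $p$ in $C_U$. We have $1\le W_U\le n^t$, and $W_U$ never increases. A refinement is *productive* if it keeps the tuple intact and divides $W_U$ by at least $n^\kappa$.

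**Lemma 3** *If $(I,I')$ is a conflict, the corresponding refinement is productive with probability at least $n^{-4\kappa^2}$.*

*Proof* Take $D=C_U$. For the first kind, $\langle\phi_{C_I},\phi_{C_{I'}}\rangle\ge\vartheta^2/r_{h-1}$. For the second kind, $V_{C_{I'}}$ vanishes on $O_D$, so this inner product is at least $\vartheta/\sqrt{r_ts_{h-1}}$. By (2), both bounds are at least $\vartheta^2n^{-5\kappa^5}\ge n^{-\kappa^4}$.

With the stated probability, the two cells therefore lie in one part of weight at most $n^{-\kappa}$. All items $(p,i_p)$ with $p\in U$ then receive the same color, so the tuple stays intact. The number of items of position $\min I$ in $C_U$ is divided by at least $n^\kappa$. □

### 4.4 The complete algorithm

**Algorithm 2** Construction of $\mathcal D$

Perform $n$ independent *trials*. Each starts from the initial system and runs $1+2^{t+1}t/q_1$ *phases*. A phase consists of the following steps.

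1. Empty all the sets $F_{p,i}$.
2. Perform $J$ *passes*. In each pass:
   - compute the masks, initialize the matrices, and run SEPARATE$(1)$;
   - add an orthonormal basis of every $V_C$ to $\mathcal D$;
   - for every cell $C$ and item $(p,i)\in C$, add to $F_{p,i}$ the rows $j$ with $\|\Pi_C\mathbf e_j\|>\lambda$.
3. Choose uniformly a pass, a kind and an admissible pair. Refine the system using the spaces and masks of that pass.

Each cell flags at most $r_t/\lambda^2$ rows per pass, so $|F_{p,i}|\le s_1$, as Sect. 4.1 requires. Flagging plays the role of outlier removal in [5]. Here it must be done without knowing which columns matter.

A pass is *clean* if the tuple is intact, the event of Lemma 2(iv) holds, and there is no conflict.

**Lemma 4** *In a clean pass, either a vector satisfying (1) is added to $\mathcal D$, or deleting the rows flagged by the cells $C_I$ divides $\|\mathbf f\|$ by at least two.*

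*Proof* Take the vectors of Lemma 2(iii), and put $\mathbf v=\sum_I\mathbf v_I$ and $A=\sum_I\|\mathbf v_I\|$. In a clean pass, $\|\Pi_{C_I}\Pi_{C_{I'}}\|\le\vartheta$ for all $I\ne I'$. Hence
$$\|\mathbf v\|^2\ge(1-2^t\vartheta)\sum_I\|\mathbf v_I\|^2\ge2^{-t-1}A^2,$$
and so $A\le2^t\|\mathbf v\|$.

If $I'\subset I$, then $\mathbf v_{I'}$ vanishes on $O_{C_I}$. Otherwise its $L_1$-norm on that set is at most $\vartheta\|\mathbf v_{I'}\|$, because there is no conflict of the second kind. It follows that
$$\sum_{j\in O}|v_j|\le2^t\vartheta A\le\|\mathbf v\|/16.$$
By Lemma 2(iii) and (4), the $L_1$-norm of $\mathbf v-\mathbf f$ outside $O$ is at most $\sqrt m\,2^tn\omega\le\|\mathbf f\|/16$. Thus $\|\mathbf v-\mathbf f\|_1\le(\|\mathbf v\|+\|\mathbf f\|)/16$. This gives $\|\mathbf v\|\le2\|\mathbf f\|$, and then
$$\|\mathbf v-\mathbf f\|_1\le\|\mathbf f\|/4,\qquad A\le2^{t+1}\|\mathbf f\|.\tag{5}$$

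Let $E$ be the set of rows that no cell $C_I$ flags in this pass. Suppose that the restriction of $\mathbf f$ to $E$ has norm greater than $\|\mathbf f\|/2$. By (5), the restriction of $\mathbf v$ to $E$ has norm at least $\|\mathbf f\|/4$. Each of its entries is at most $\lambda A$ in absolute value, so
$$\|\mathbf v\|_1\ge\frac{\|\mathbf f\|^2}{16\lambda A}\ge\frac{\|\mathbf f\|}{2^{t+5}\lambda}.$$
The assumption on $\boldsymbol\mu$ gives $\langle\boldsymbol\mu,\mathbf f\rangle\ge n^{-c}\|\mathbf f\|_1$. Using (5) twice, we obtain
$$\langle\boldsymbol\mu,\mathbf v\rangle\ge n^{-c}\|\mathbf v\|_1-\|\mathbf f\|/2\ge2^{t+2}\sqrt{r_t}\,(\ln n)\,\|\mathbf f\|.$$
On the other hand, $\langle\boldsymbol\mu,\mathbf v\rangle\le A\max_I\|\Pi_{C_I}\boldsymbol\mu\|$. So $\|\Pi_{C_I}\boldsymbol\mu\|\ge2\sqrt{r_t}\ln n$ for some $I$. One of the at most $r_t$ basis vectors of $V_{C_I}$ then satisfies (1). □

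### 4.5 Success probability and complexity

*Proof of Theorem 2* Consider a phase that starts with an intact tuple. With probability at least $3/4$, the event of Lemma 2(iv) holds in all its passes.

On this event, either (1) is achieved or some pass has a conflict. Otherwise all passes would be clean and unsuccessful. The set $O$ grows during the phase and absorbs the flagged rows, so Lemma 4 would halve $\|\mathbf f\|$ from each pass to the next. In the last pass we would have $\|\mathbf f\|\le t2^{1-J}<e^{-b}$, contradicting (4).

If there is a conflict, step 3 selects it with probability at least $1/(2\cdot4^tJ)$. By Lemma 3, the corresponding productive refinement then occurs with probability at least
$$\frac{n^{-4\kappa^2}}{2\cdot4^tJ}\ge\tfrac43\,n^{-5\kappa^2}.$$

Call the pair $\tau$ formed by the kind and the set $U$ the *type* of the refinement. There are at most $2^{t+1}$ types, and each determines its exponent $\kappa_\tau\in[q_1,q]$. Since $1\le W_U\le n^t$, at most $t/\kappa_\tau$ productive refinements of type $\tau$ are possible.

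Suppose that the tuple is intact, that at most $\nu_\tau$ productive refinements of each type remain possible, and that more than $\sum_\tau\nu_\tau$ phases remain. By the preceding paragraphs and induction on $\sum_\tau\nu_\tau$, the trial achieves (1) with probability at least $\frac12\prod_\tau n^{-5\kappa_\tau^2\nu_\tau}$. A whole trial therefore succeeds with probability at least
$$\tfrac12\,n^{-5t2^{t+1}q}\ge n^{-1/2}.$$
All $n$ trials fail with probability at most $e^{-\sqrt n}\le0.1$.

A system has at most $2^ttn$ cells, and each contributes at most $r_t$ vectors per pass. The number of phases per trial is constant, so $|\mathcal D|\le n^3$ by (2). The numbers of passes, recursive calls and deflations per cell are all at most $n$. Each elementary step is a matrix computation of polynomial size or an application of Lemma 1. The total cost is therefore $n^{O(1)}$, with an absolute exponent. □

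## 5 From the dictionary to a classifier

We apply Theorem 2 with $t=k+1$ and with $\xi/8$ in place of $\xi$. We add a constant feature. We then add zero features until their number, still denoted $n$, exceeds both $(8B/\epsilon)^{2/c}$ and a large constant depending on $k$ and $\xi$. This padding accounts for the terms $(B/\epsilon)^C$ in Theorem 1. Set $m=\lceil n^{\xi/8}\rceil$.

### 5.1 A weak predictor

We turn the dictionary into a test, and the test into a predictor. The second step is the hybrid argument behind Vadhan's equivalence between refutation and learning [15].

**Lemma 5** *Let $h^*\in\mathcal H_k$. Let $Q$ be a distribution on pairs $(\mathbf x,\sigma)\in X\times\{-1,1\}$ such that $h^*(\mathbf x)\,\mathbb E[\sigma\mid\mathbf x]\ge n^{-c}$ almost surely. From $m-1$ examples, one can build a random classifier $h$ whose edge $\mathbb E_Q[\sigma h(\mathbf x)]$ has expectation at least $1/m$. Evaluating $h$ takes $n^{O(1)}$ operations.*

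*Proof* Given $m$ points, form the feature columns and divide them by $\sqrt m$. We first check that the labels given by $h^*$ are the signs of a vector $\mathbf g$ as in Theorem 2.

On a finite sample, the bias of $h^*$ can be shifted to make the separation strict. Multiply the $t$ relevant features by $2^B$, and require each signed score to be at least one. This is a feasible linear system in $t$ unknowns, with integer coefficients bounded by $2^B$. By Cramer's rule on a minimal face, it has a solution with entries bounded by $t!\,2^{Bt}$. After rescaling, we get $|a_p|\le1$ and
$$\min_j|g_j|\ge\big(t!\,2^{B(t+1)}\sqrt m\big)^{-1}\ge\exp(-n^c).$$

The test computes $\mathcal D$ from the points. It accepts a label vector $\boldsymbol\sigma$ if $|\langle\mathbf u,\boldsymbol\sigma\rangle|\ge\ln n$ for some $\mathbf u\in\mathcal D$. Draw $m$ examples from $Q$, keep the first $j$ labels, and replace the others by independent uniform signs. Let $A_j$ be the probability of acceptance.

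By Hoeffding's inequality, $A_0\le2n^3e^{-(\ln n)^2/2}\le1/4$. For $j=m$, apply Theorem 2 to the vector $\boldsymbol\mu$ of conditional means of the labels. Given the points, $\mathcal D$ is independent of the labels. Hence $A_m\ge0.9-2e^{-(\ln n)^2/2}\ge3/4$.

Now draw $j$ uniformly from $[m]$, and fill all positions except $j$ with examples from $Q$. Keep the labels before position $j$, and use uniform signs from position $j$ on. Let $\tau$ be the sign at position $j$, and fix the randomness of the test. Define $h(\mathbf x)=\tau$ if the test accepts with $\mathbf x$ in position $j$, and $h(\mathbf x)=-\tau$ otherwise.

For a fresh pair $(\mathbf x,\sigma)$, the acceptance probability is $A_j$ given $\tau=\sigma$, and $2A_{j-1}-A_j$ given $\tau=-\sigma$. The expected edge given $j$ is their difference, $2(A_j-A_{j-1})$. Its average over $j$ is $2(A_m-A_0)/m\ge1/m$. □

### 5.2 Boosting under noise

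Following the idea of Diakonikolas et al. [9], we withhold confidently classified points from the weak learner, and correct the score there when it is overconfident.

*Proof of Theorem 1* Put $\Delta=\epsilon/4$, $\rho=1-2\eta-\Delta$ and $\alpha=\Delta/(2m)$. The padding ensures that $\Delta/2\ge n^{-c}\ge1/m$.

We maintain a score $G:X\to[-1,1]$, initially zero. Let $E=\{\mathbf x:|G(\mathbf x)|\ge\rho\}$. At each step, we use fresh examples to estimate, within $\Delta/2$, the quantities
$$p_1=\Pr[\mathbf x\notin E],\qquad p_2=\mathbb E\big[(G(\mathbf x)-y)\operatorname{sign}(G(\mathbf x))\,\mathbb 1_E(\mathbf x)\big].$$
If both estimates are below $3\Delta/2$, we return $\operatorname{sign}(G)$. Otherwise we find a function $\psi:X\to[-1,1]$ with $\mathbb E[(y-G)\psi]\ge\alpha$, as follows.

If the estimate of $p_2$ is at least $3\Delta/2$, then $p_2\ge\Delta$ and we take $\psi=-\operatorname{sign}(G)\mathbb 1_E$.

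In the remaining case, $p_1\ge\Delta$. Define $Q$ by drawing $(\mathbf x,y)$ conditionally on $\mathbf x\notin E$, and then a sign $\sigma$ with mean $(y-G(\mathbf x))/2$. We have
$$h^*(\mathbf x)\,\mathbb E[\sigma\mid\mathbf x]\ge(1-2\eta-\rho)/2=\Delta/2,$$
so Lemma 5 applies. Since an edge is at most one, the classifier of Lemma 5 has edge at least $1/(2m)$ with probability at least $1/(2m)$. We draw $O(m\ln(m/\delta))$ candidates, estimate their edges within $1/(8m)$, and keep the best one, $h$. Its edge is at least $1/(4m)$. The function $\psi=h\,\mathbb 1_{X\setminus E}$ then satisfies $\mathbb E[(y-G)\psi]\ge2p_1/(4m)\ge\alpha$.

In both cases, we replace $G$ by $G+\alpha\psi$, clipped to $[-1,1]$. This lowers $\mathbb E(y-G)^2$ by at least $\alpha^2$. The initial value is one, so there are at most $\alpha^{-2}\le4m^4$ updates.

When we stop, $p_1,p_2\le2\Delta$. Therefore
$$\mathbb E[y\operatorname{sign}(G)]\ge\mathbb E[|G|\mathbb 1_E]-p_2-p_1\ge\rho-6\Delta,$$
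and the error is at most $\eta+7\Delta/2\le\eta+\epsilon$.

By Chernoff and Hoeffding bounds, $O(m^3\ln(m/\delta))$ examples per step, including rejection sampling, make the failure probability of that step at most $\delta/(4m^4+1)$. We abort if the budget of steps or examples is exceeded. The total is $O(m^7\ln(m/\delta))=O(n^\xi\ln(2/\delta))$ examples.

To evaluate $G$ at a point, we replay its updates in order, with at most one run of the test per update. Training and evaluation therefore take $n^{O(1)}\ln^2(2/\delta)$ operations, with an absolute exponent. □

## 6 Domain adaptation with a few new landmarks

Let $P_S$ and $P_T$ be the source and target domains. Let $g_S:X\to[-1,1]\cap2^{-B}\mathbb Z$ be any score learned from source data. It may use all the landmarks, or be nonlinear. We count its evaluation as one operation.

**Corollary 1** *Fix $k\ge1$ and $\xi\in(0,1]$. Suppose that the target labels follow, up to Massart noise of known rate $\eta<1/2$, a rule*
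$$\operatorname{sign}\Big(\alpha_0+\beta g_S(\mathbf x)+\sum_{i=1}^n\alpha_iK(\mathbf x,\mathbf x'_i)\Big)$$
*in which at most $k$ of $\alpha_1,\dots,\alpha_n$ are nonzero. Then $C(n^\xi+(B/\epsilon)^C)\ln(2/\delta)$ labeled target examples suffice to reach target error $\eta+\epsilon$ with probability $1-\delta$, within the time bound of Theorem 1. Here $C$ depends only on $k$ and $\xi$.*

*Proof* The proof of Theorem 1 uses only that the features are bounded and have $B$ bits. Apply it to $P_T$, with $g_S$ as an additional feature and sparsity $k+1$. □

The bound contains no divergence between the two marginals, which may even have disjoint supports. It does not depend on the size of the coefficients or on the correlations between landmarks. For example, the correction may be the difference between the similarities to two almost identical landmarks.

## 7 Conclusion and perspectives

For a fixed number of landmarks and similarities of moderate precision, parsimony alone permits fast learning from few labels. The margin required by the theory of good similarity functions can be replaced by a label-free dictionary, recomputed as boosting changes the distribution. The constants in our analysis are very large, and we make no claim of practical efficiency.

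*Growing sparsity* The construction ranges over all subsets of $[k+1]$, and its exponents decrease doubly exponentially in $k$. It gives no useful guarantee when $k$ is of order $\log n$.

*Precision* Our sample bound contains a polynomial in $B$ whose degree depends on $k$ and $\xi$. Exhaustive search needs no such term. We do not know whether a fast learner can avoid it.

*Unsupervised adaptation* Our classifier lies outside $\mathcal H_k$, so the bound of [4] for $\mathcal H_k$ does not apply to it. Corollary 1 relies on target labels. Removing them would require further assumptions relating the two domains.

## Appendix

### Proof of Lemma 1

Put
$$d=\kappa^{-2},\qquad\theta=n^{-\kappa^4},\qquad\Gamma=n^\kappa,\qquad\beta=(\theta/4)^{2d},\qquad\sigma=\frac\beta{24d},\qquad p=\frac{\sigma N^{-1/d}}2.$$
Then $\sigma=\Theta(n^{-2\kappa^2})$. For large $n$, the hypothesis therefore gives
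$$\sum_{a,b}w_aw_b\langle\phi_a,\phi_b\rangle\le(\sigma/\Gamma)^3.\tag{6}$$

Consider any simple graph on $[N]$ with at least one edge, all of whose edges satisfy $\langle\phi_a,\phi_b\rangle\ge\theta$. Ignore its isolated vertices. Let $P$ be the transition matrix of its random walk and $\pi$ the distribution proportional to the degrees, so that $\pi_a\ge N^{-2}$. Let $a_0,a_1,\dots$ be the stationary walk. We first find a set $A$ such that
$$w(A)\le1/\Gamma,\qquad\Pr[a_0,a_1\in A]\ge p\,\pi(A)>0.\tag{7}$$

*Correlation after $2d$ steps* Let $H=\{a:\pi_a\ge\Gamma w_a\}$. If $\Pr[a_0,a_1\in H]\ge1/2$, then $A=H$ satisfies (7). Otherwise the complement of $H$ has $\pi$-mass at least $1/4$.

In that case, set $\psi_a=\phi_a\mathbb 1[a\notin H]$. In $L^2(\pi)$ we have $\|P\psi\|\ge\langle\phi,P\psi\rangle\ge\theta/4$. The operator $P$ is self-adjoint and $\|\psi\|\le1$. Hölder's inequality on its spectrum thus gives
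$$\mathbb E\langle\psi_{a_0},\psi_{a_{2d}}\rangle=\|P^d\psi\|^2\ge\|P\psi\|^{2d}\ge\beta.$$

Define $\ell_j(z,a)=P^j(z,a)/\pi_a$ and $L_j=\ell_j(a_0,a_j)$. The function $\ell_j$ has $\pi$-mean one in each argument. By (6) and nonnegativity, the event $L_{2d}\le4\Gamma/\sigma^2$ contributes at most
$$\frac{4\Gamma}{\sigma^2}\,\Gamma^2\Big(\frac\sigma\Gamma\Big)^3=4\sigma\le\frac\beta2$$
to the expectation above. Hence $\Pr[L_{2d}>4\Gamma/\sigma^2]\ge\beta/2$.

*A step with little spreading* For $0\le j\le2d$,
$$\mathbb E\Big[\frac{L_{2d}}{L_j}\Big]\le\sum_{a,b}\pi_aP^{2d-j}(a,b)\sum_z\pi_z\ell_{2d}(z,b)=1.$$
So $\Pr[L_j\le\sigma L_{2d}]\le\sigma$. Let $W=\{a:\pi_a\ge\sigma w_a\}$. We also have $\Pr[a_j\notin W]\le\sigma$.

Put $s_0=2\Gamma/\sigma$. With probability at least $\beta/2-6d\sigma=\beta/4$, we have $a_j\in W$ and $L_j\ge2s_0$ for all $j\le2d$. On this event $L_{2d}/L_0\ge N^{-2}$, so some $j<2d$ satisfies $L_{j+1}\ge N^{-1/d}L_j$. Fix a $j$ for which all these conditions hold together with probability at least $\beta/(8d)=3\sigma$.

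*Level sets* For a vertex $z$ and $s\ge s_0$, let
$$A(z,s)=\{a\in W:\max(\ell_j(z,a),\ell_{j+1}(z,a))\ge s\}.$$
Markov's inequality gives $\pi(A(z,s))\le2/s$, so $w(A(z,s))\le2/(\sigma s)\le1/\Gamma$. Moreover,
$$\sum_z\pi_z\int_{s_0}^\infty\pi(A(z,s))\,ds\le2.$$
The triple $(a_0,a_j,a_{j+1})$ has law $\pi_z\ell_j(z,a)\pi_aP(a,b)$. Therefore
$$\sum_z\pi_z\int_{s_0}^\infty\Pr[a_0,a_1\in A(z,s)]\,ds\ \ge\ \mathbb E\left[\mathbb 1[a_j,a_{j+1}\in W]\,\frac{[\min(L_j,L_{j+1})-s_0]_+}{L_j}\right]\ \ge\ \frac{3\sigma N^{-1/d}}2=3p.$$
Comparing the last two displays, some $A(z,s)$ satisfies (7). As $j$, $z$ and $s$ vary, there are only $O(dN^2)$ such sets, and we can examine them all.

*The partitions* Let $\operatorname{vol}(A)$ be the sum of the degrees in $A$. A set satisfying (7) contains at least $p\operatorname{vol}(A)/2$ edges, and removing it destroys at most $\operatorname{vol}(A)$ edges. Remove such sets until no edge remains, and put the remaining vertices in one more part. In this partition, at least a fraction $p/2$ of the edges lie inside parts of weight at most $1/\Gamma=n^{-\kappa}$.

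Start from the graph of all pairs with inner product at least $\theta$, and repeat this construction on the edges not yet covered. After at most
$$\lceil(4/p)\ln N\rceil=O(n^{3\kappa^2}\ln n)\le n^{4\kappa^2}$$
repetitions, every edge is covered. If there is no edge to begin with, return any one partition. □
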